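# When Weak Sharpness Alone Gives Finite Termination for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study variational inequalities with a monotone continuous mapping and a weakly sharp solution set in a smooth, strictly convex and reflexive Banach space. Fix the feasible set $C$ and the solution set $S\neq C$. We prove that, for all such mappings, every feasible sequence with vanishing projected residual terminates if and only if $S$ is the sum of a compact convex set and a closed convex cone. In particular, complementarity problems need neither paramonotonicity nor any convergence assumption. If the norm is Fréchet differentiable and the parameters do not tend to zero, we also prove that the proximal point algorithm terminates on all such problems if and only if the space has the Kadec–Klee property.

**Keywords** Variational inequality problem · Weak sharpness · Finite termination · Motzkin decomposition · Proximal point algorithm · Kadec–Klee property

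**Mathematics Subject Classifications (2020)** 49J40 · 47J25 · 47H05 · 46B20 · 52A07

## 1 Introduction

Let $C$ be a closed convex subset of a smooth, strictly convex and reflexive real Banach space $E$, and let $F:C\to E^*$. The variational inequality problem asks for a point $\bar x\in C$ with
$$\langle x-\bar x,F(\bar x)\rangle\ge 0\quad\text{for all }x\in C.\tag{1}$$
Its solution set $S$ is always assumed to be nonempty. We say that a sequence $\{x_n\}$ *terminates* if $x_n\in S$ for all large $n$.

The usual hypothesis behind termination is weak sharpness of $S$. It was developed for optimization by Ferris [7] and Burke and Ferris [4], carried over to (1) by Patriksson [16] and Marcotte and Zhu [11], and studied in Banach spaces by Hu and Song [10]; see also [21, 22]. Matsushita and Xu [14, Theorem 1] proved the following criterion. If $F$ is continuous and $S$ is weakly sharp, then a sequence $\{x_n\}\subset C$ whose projected residuals tend to zero terminates in each of three cases:

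(i) $F$ is paramonotone;

(ii) $F$ is monotone and the metric projections $P_S(x_n)$ converge strongly;

(iii) $S$ is convex and $\{x_n\}$ converges strongly to a point of $S$.

They deduced that the proximal point algorithm terminates in uniformly convex and uniformly smooth spaces, for parameters bounded away from zero, provided that the monotone mapping $F$ is paramonotone or the iterates converge strongly [14, Theorem 2]. Related Banach space results appear in [12, 13].

Later work has aimed at removing these extra hypotheses. For the proximal point algorithm in Hilbert spaces this was done in [15]. For arbitrary sequences in Hilbert spaces, Al-Homidan, Ansari and Nguyen [2, Theorem 4.2] state that monotonicity and weak sharpness suffice. Their proof, however, uses a single sharpness constant for all solutions, whereas the definition provides one constant for each solution. Example 1 below shows that the statement fails in $\mathbf R^3$ unless this uniformity is assumed. Another approach [20] uses an augmented sharpness condition that depends on the sequence.

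Our purpose is to determine exactly when the extra hypotheses can be dropped for monotone continuous mappings. Theorem 1 replaces the convergence in (ii) by a covering condition on the set of projections, and shows that no weaker condition on that set works for all mappings. Theorem 2 shows that, for $S\ne C$, no extra hypothesis is needed for any mapping precisely when $S$ is the sum of a compact convex set and a closed convex cone. For the proximal point algorithm the obstruction lies in the norm. When the norm is Fréchet differentiable and the parameters do not tend to zero, the Kadec–Klee property makes weak sharpness sufficient (Theorem 3). In every space without this property, termination fails on some weakly sharp problem, whatever parameters are prescribed (Theorem 4).

Section 2 fixes the notation. Section 3 contains a construction of monotone mappings and two results on convex sets. Arbitrary sequences are treated in Section 4, and the proximal point algorithm in Section 5.

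## 2 Basic Definitions and Preliminaries

Throughout, $E$ is smooth, strictly convex and reflexive. We write $B(x,t)$ for a closed ball, $d(x,A)$ for the distance to a set, $\rightharpoonup$ for weak convergence, and $\nabla g\in E^*$ for the linear part of a continuous affine function $g$. Topological terms refer to the norm unless stated otherwise.

The duality mapping $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. A space has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. We use the following facts [5, 6].

1. $J$ is a bijection, its inverse is the duality mapping $J^*$ of $E^*$, and both are norm-to-weak continuous.
2. If the norm of $E$ is Fréchet differentiable, then $E^*$ has the Kadec–Klee property.
3. Uniformly convex spaces have the Kadec–Klee property, and uniformly smooth spaces have Fréchet differentiable norms.

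The function $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$ satisfies $\phi(x,y)\ge(\|x\|-\|y\|)^2$ and
$$\phi(u,x)=\phi(u,y)+\phi(y,x)+2\langle u-y,Jy-Jx\rangle.\tag{2}$$

For a nonempty closed convex set $D$ and $z\in D$, the tangent cone is $T_D(z)=\operatorname{cl}\bigcup_{t>0}t(D-z)$, and the normal cone $N_D(z)$ is its polar cone $T_D(z)^\circ$. The metric projection $P_D(x)$ minimizes $\|\cdot-x\|$ over $D$, and the generalized projection $\Pi_D(x)$ minimizes $\phi(\cdot,x)$ over $D$ [1]. For $z\in D$,
$$z=P_D(x)\iff J(x-z)\in N_D(z).\tag{3}$$

The mapping $F$ is *monotone* if $\langle x-y,F(x)-F(y)\rangle\ge0$ on $C\times C$. It is *paramonotone* if, in addition, equality forces $F(x)=F(y)$. When $F$ is monotone and continuous, $S$ is closed and convex. As in [10, 14], $S$ is *weakly sharp* if
$$-F(u)\in\operatorname{int}\bigcap_{z\in S}\big(T_C(z)\cap J^*N_S(z)\big)^\circ\quad\text{for all }u\in S.\tag{4}$$
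We denote by $\mathcal F(C,S)$ the class of monotone continuous mappings $F:C\to E^*$ that have solution set $S$ and satisfy (4).

The *projected residual* at $x\in C$ is $\operatorname{res}_F(x)=\|\Pi_{T_C(x)}(-J^*F(x))\|$. By [14, Lemma 1], it equals $\max\{\langle h,-F(x)\rangle:h\in T_C(x),\ \|h\|\le1\}$. Hence, for $y\in C$ and $v\in F(x)+N_C(x)$,
$$\langle x-y,F(x)\rangle\le\operatorname{res}_F(x)\|x-y\|,\qquad \operatorname{res}_F(x)\le\|v\|.\tag{5}$$

Following [8], a set is *Motzkin decomposable* if it equals $K+D$, where $K$ is compact and convex and $D$ is a closed convex cone. We also need the following notion.

**Definition 1** Let $S$ be closed and convex. A set $A\subset S$ is *homothetically compact in $S$* if every cover of $S$ by relatively open sets has members $U_1,\dots,U_m$ such that, for some $\theta\in(0,1)$,
$$A\subset\bigcup_{i=1}^m\big(\theta U_i+(1-\theta)S\big).$$

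Relatively compact subsets of $S$ have this property. So does $\theta K+(1-\theta)S$ for every compact $K\subset S$ and $\theta\in(0,1)$. For instance, $B(0,t)$ is homothetically compact in $B(0,1)$ for $t<1$, in any dimension.

Finally, a sequence of subsets $H_k$ of a closed set $D$ is *locally finite* if each point of $D$ has a neighborhood that meets $H_k$ for only finitely many $k$. Equivalently, there is no convergent sequence $y_j\in H_{k_j}$ with $k_j\to\infty$.

## 3 Lemmas

In this section $S$ is a nonempty closed convex proper subset of $C$. We begin with a pointwise form of the familiar link between weak sharpness and error bounds; compare [2, 10, 11].

**Lemma 1** *Let $F$ be monotone and continuous with solution set $S$, and put*
$$\alpha(u)=\inf_{x\in C\setminus S}\frac{\langle x-u,F(u)\rangle}{d(x,S)}\qquad(u\in S).$$
*Then $\alpha:S\to[0,\infty)$ is continuous, and*
$$\langle x-u,F(x)\rangle\ge\langle x-u,F(u)\rangle\ge\alpha(u)\,d(x,S)\qquad(x\in C,\ u\in S).\tag{6}$$
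*The middle term vanishes for $x\in S$. Condition (4) holds if and only if $\alpha(u)>0$ for all $u\in S$.*

*Proof* For $u,z\in S$ we have $0\le\langle z-u,F(u)\rangle\le\langle z-u,F(z)\rangle\le0$. So $\langle z-u,F(u)\rangle=0$, and the numerator in the definition of $\alpha(u)$ equals $\langle x-P_S(x),F(u)\rangle$. This gives $|\alpha(u)-\alpha(u')|\le\|F(u)-F(u')\|$. Monotonicity gives (6).

The inclusion (4) at $u$ means that, for some $\beta>0$,
$$\langle h,F(u)\rangle\ge\beta\|h\|\quad\text{for all }z\in S\text{ and }h\in T_C(z)\cap J^*N_S(z).\tag{7}$$
If (7) holds, then (3) allows us to take $z=P_S(x)$ and $h=x-z$. Thus $\alpha(u)\ge\beta$.

Conversely, let $\alpha(u)>0$, and let $z$ and $h\ne0$ be as in (7). Since $Jh\in N_S(z)$, we have $d(x,S)\ge\langle x-z,Jh\rangle/\|h\|$. Therefore
$$\langle x-z,F(u)\rangle\ge\alpha(u)\langle x-z,Jh\rangle/\|h\|\qquad(x\in C).$$
This inequality extends from $C-z$ to $T_C(z)$. Evaluating it at $h$ gives (7) with $\beta=\alpha(u)$. □

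For the next two lemmas, let $\ell$ be a continuous affine function such that, for some $\beta>0$,
$$\ell=0\text{ on }S,\qquad \ell(x)\ge\beta\,d(x,S)\text{ for }x\in C.\tag{8}$$
The following mapping is modeled on Rockafellar's monotone operator [18] for the saddle function $(t,z)\mapsto t\,a(z)$.

**Lemma 2** *Let $a:C\to(0,\infty)$ and $b:C\to E^*$ be continuous, with*
$$a(y)\le a(x)+\langle y-x,b(x)\rangle\qquad(x,y\in C).\tag{9}$$
*Then $F(x)=a(x)\nabla\ell-\ell(x)b(x)$ defines a member of $\mathcal F(C,S)$.*

*Proof* Expanding shows that $\langle x-y,F(x)-F(y)\rangle$ equals
$$\ell(x)\big[a(x)+\langle y-x,b(x)\rangle-a(y)\big]+\ell(y)\big[a(y)+\langle x-y,b(y)\rangle-a(x)\big],$$
which is nonnegative. For $u\in S$ and $x\in C$ we have $\langle x-u,F(u)\rangle=a(u)\ell(x)\ge\beta a(u)d(x,S)$, so $u$ solves (1). If $x\notin S$, monotonicity gives $\langle u-x,F(x)\rangle<0$, so $x$ does not solve (1). Lemma 1 now yields (4). □

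We apply this to a smoothed minimum of affine functions. The smoothing imitates the definition of a Luxemburg norm.

**Lemma 3** *Let $g_0\equiv\gamma>0$, and let $g_1,g_2,\dots$ be continuous affine functions that are positive on $C$. Suppose that the sets $\{x\in C:g_k(x)\le2\gamma\}$ are locally finite. Then some $F\in\mathcal F(C,S)$ has the following properties:*

(a) *$\|F(u)\|\le g_k(u)\|\nabla\ell\|$ for all $u\in S$ and all $k$;*

(b) *$F(x)=g_k(x)\nabla\ell-\ell(x)\nabla g_k$ whenever $x\in C$ and $g_j(x)\ge2g_k(x)$ for all $j\ge0$, $j\ne k$.*

*Proof* The function $\psi(s)=\max\{2-s,0\}^2$ is convex, nonincreasing and continuously differentiable. Put
$$\Psi(x,t)=\sum_{k\ge0}\psi\big(g_k(x)/t\big)\qquad(x\in C,\ 0<t\le\gamma).$$
Locally in $x$ this is a finite sum, so $\Psi$ is continuous. The function $\Psi(x,\cdot)$ vanishes near $0$, is strictly increasing where it is positive, and satisfies $\Psi(x,\gamma)\ge\psi(1)=1$. Hence $\Psi(x,t)=1$ has a unique root $t=a(x)$, and
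$$\tfrac12\min_k g_k(x)\le a(x)\le\min_k g_k(x).$$
The left side is locally bounded away from zero. Continuity of $\Psi$ and uniqueness of the root therefore show that $a$ is continuous.

Put $w_k(x)=-\psi'(g_k(x)/a(x))\ge0$. These weights do not all vanish, and locally only finitely many are nonzero. Thus
$$b(x)=a(x)\,\frac{\sum_k w_k(x)\nabla g_k}{\sum_k w_k(x)g_k(x)}$$
is continuous. Convexity of $\psi$ gives
$$0=\Psi(y,a(y))-\Psi(x,a(x))\ge-\sum_k w_k(x)\Big(\frac{g_k(y)}{a(y)}-\frac{g_k(x)}{a(x)}\Big).$$
Consequently,
$$a(y)\le a(x)\frac{\sum_k w_k(x)g_k(y)}{\sum_k w_k(x)g_k(x)}=a(x)+\langle y-x,b(x)\rangle.$$
Let $F$ be given by Lemma 2. Property (a) follows from $a\le g_k$. In the situation of (b), we have $a(x)=g_k(x)$ and $w_j(x)=0$ for $j\ne k$, so $b(x)=\nabla g_k$. □

The next lemma supplies the affine functions. As $E$ need not be separable, we use a countable exhaustion of the kind found in proofs of the Eberlein–Šmulian theorem.

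**Lemma 4** *Suppose that $A\subset S$ is not homothetically compact in $S$. Then there are points $z_k\in A$ and continuous affine functions $h_k$, nonnegative on $S$, such that $h_k(z_k)\to0$ and the sets $H_k=\{u\in S:h_k(u)\le2\}$ are locally finite.*

*Proof* Take a cover $\mathcal U$ for which Definition 1 fails. For $p\in S$ put
$$\rho(p)=\tfrac12\sup\{t\in(0,1]:S\cap B(p,t)\text{ lies in a member of }\mathcal U\}.$$
Then $\rho$ is positive and Lipschitz, and $U(p)=S\cap B(p,\rho(p))$ lies in a member of $\mathcal U$. For a nonempty finite set $P\subset S$, the set $G(P)=\operatorname{conv}\bigcup_{p\in P}U(p)$ is weakly compact. Each point of $\theta G(P)+(1-\theta)S$ lies in $\theta'U(p)+(1-\theta')S$ for some $p\in P$, where $\theta'=\theta/|P|$. Hence
$$A\not\subset\theta G(P)+(1-\theta)S\qquad(0<\theta<1).\tag{10}$$
The set on the right is closed and convex.

We construct finite sets $P_1\subset P_2\subset\cdots\subset S$, starting from a singleton. Given $P_k$, put $\theta_k=1/(k+1)$. By (10) and separation, there are $z_k\in A$ and a continuous affine function $h_k$ with
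$$h_k(z_k)<\theta_k\min_{G(P_k)}h_k+(1-\theta_k)\inf_S h_k.$$
Add a constant so that $\inf_S h_k=0$. The minimum over $G(P_k)$ is then positive, and after scaling we have
$$h_k\ge3\text{ on }G(P_k),\qquad h_k(z_k)<3\theta_k.\tag{11}$$
In particular, $H_k$ is nonempty, closed and convex. To obtain $P_{k+1}$, add to $P_k$ all midpoints of pairs of its points. Also add one point from each nonempty set of the form
$$\{w\in S:\|w\|\le m,\ d(w,H_i)\le1/m_i\text{ for all }i\in I\},\tag{12}$$
where $I\subset\{1,\dots,k\}$ and $m,m_i\in\{1,\dots,k\}$. The set $S_0=\operatorname{cl}\bigcup_kP_k$ is convex, hence weakly closed.

Suppose that local finiteness fails at $u\in S$. Then there are an infinite set $I$ and positive integers $m_i\to\infty$ with $d(u,H_i)\le1/m_i$ for $i\in I$. Fix a positive integer $m\ge\|u\|$. For each $j$, the set (12) with index set $I\cap\{1,\dots,j\}$ contains $u$. By construction it also contains a point $w_j\in S_0$.

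Let $w\in S_0$ be a weak cluster point of the bounded sequence $\{w_j\}$. Weak lower semicontinuity gives $d(w,H_i)\le1/m_i$ for all $i\in I$. Since $\rho$ is positive and continuous, there are $k$ and $p\in P_k$ with $\|w-p\|<\rho(p)$. For large $i\in I$, the set $H_i$ therefore meets $U(p)\subset G(P_i)$. This contradicts (11). □

In $\mathbf R^n$, Motzkin decomposability can be described through extreme points [9]. The last lemma follows that idea.

**Lemma 5** *The set $S$ is homothetically compact in itself if and only if it is Motzkin decomposable.*

*Proof* If $S=K+D$, then $K\subset S$, and the identity $k+d=\frac12k+\frac12(k+2d)$ gives $S\subset\frac12K+\frac12S$. This proves sufficiency.

Conversely, let $D$ be the recession cone of $S$, and let $\epsilon>0$. Apply Definition 1 to the open balls of radius $\epsilon$. We obtain $p_1,\dots,p_m\in S$ and $\theta\in(0,1)$ with
$$S\subset\theta G_\epsilon+(1-\theta)S,\qquad G_\epsilon=\operatorname{conv}\bigcup_i\big(S\cap B(p_i,\epsilon)\big).$$
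The set $G_\epsilon\subset S$ is weakly compact and lies within distance $\epsilon$ of a compact set.

By iteration, each $s\in S$ can be written as $s=(1-t_j)g_j+t_js_j$, with $t_j=(1-\theta)^j$, $g_j\in G_\epsilon$ and $s_j\in S$. Along a subsequence, $g_j\rightharpoonup g\in G_\epsilon$, and so $t_js_j\rightharpoonup s-g$. For $u\in S$ and $\mu>0$, the points $(1-\mu t_j)u+\mu t_js_j$ eventually lie in $S$ and converge weakly to $u+\mu(s-g)$. Thus $s-g\in D$, and
$$S=G_\epsilon+D\quad\text{for every }\epsilon>0.\tag{13}$$

Let $L=D\cap(-D)$, and let $Q:E\to E/L$ be the quotient map. The convex sets $\tilde S=Q(S)$ and $\tilde D=Q(D)$ are closed, and $\tilde D\cap(-\tilde D)=\{0\}$. A point $g+d$ with $g\in Q(G_\epsilon)$ and $d\in\tilde D$ is the midpoint of $g$ and $g+2d$. Hence any face of $\tilde S$ that contains $g+d$ also contains $g$. In particular, the extreme points of $\tilde S$ lie in every $Q(G_\epsilon)$. They form a totally bounded set, so their closed convex hull $\tilde K$ is compact.

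The same observation shows that every nonempty closed face of $\tilde S$ meets the weakly compact set $Q(G_1)$. By Zorn's lemma, it contains a minimal nonempty closed face $\Phi$. The observation also shows that a continuous linear functional that is nonnegative on $\tilde D$ attains its minimum on every nonempty closed face. By minimality, all such functionals are constant on $\Phi$. They separate points because $\tilde D$ is closed and pointed. Thus $\Phi$ consists of one extreme point.

It follows that $\tilde K\ne\emptyset$ and that each such functional attains its minimum over $\tilde S$ at a point of $\tilde K$. Separation from the closed convex set $\tilde K+\tilde D$ now gives $\tilde S=\tilde K+\tilde D$.

By the Bartle–Graves theorem [6], $Q$ has a continuous right inverse. Let $K$ be the closed convex hull of the image of $\tilde K$ under this inverse. Then $K$ is compact and $Q(K)=\tilde K$. Since $S+L=S$ and $L\subset D$, we obtain $S=K+D$. □

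## 4 Main Results

We consider sequences $\{x_n\}\subset C$ satisfying
$$\lim_{n\to\infty}\operatorname{res}_F(x_n)=0.\tag{14}$$
This condition is necessary for termination, since the residual vanishes on $S$. The case $S=C$ is trivial.

**Theorem 1** *Let $S\ne C$, let $\mathcal F(C,S)$ be nonempty, and let $A\subset S$.*

(a) *Suppose that $A$ is homothetically compact in $S$. Then for each $F\in\mathcal F(C,S)$ there is $\delta>0$ such that*
$$x\in C,\quad P_S(x)\in A,\quad\operatorname{res}_F(x)<\delta\quad\Longrightarrow\quad x\in S.$$
*In particular, every sequence in $C$ satisfying (14) and $P_S(x_n)\in A$ terminates.*

(b) *Suppose that $A$ is not homothetically compact in $S$. Then there are $F\in\mathcal F(C,S)$, $\{z_n\}\subset A$ and $\{x_n\}\subset C\setminus S$ such that $\|x_n-z_n\|\to0$ and $F(x_n)\to0$; in particular, (14) holds. If $A\subset P_S(C\setminus S)$, one can also arrange that $P_S(x_n)=z_n$.*

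*Proof* We first prove (a). By Lemma 1, the increasing sets $U_j=\{u\in S:\alpha(u)>1/j\}$ form a relatively open cover of $S$. Hence $A\subset\theta U_j+(1-\theta)S$ for some $j$ and some $\theta\in(0,1)$. Let $x\in C$ with $z=P_S(x)\in A$, and write $z=\theta u+(1-\theta)s$ with $u\in U_j$ and $s\in S$. By (5) and (6),
$$\begin{aligned}\operatorname{res}_F(x)\,d(x,S)&\ge\langle x-z,F(x)\rangle\\&=\theta\langle x-u,F(x)\rangle+(1-\theta)\langle x-s,F(x)\rangle\ge\frac{\theta}{j}\,d(x,S).\end{aligned}$$
Thus $\delta=\theta/j$ has the required property.

We turn to (b). Take $F_0\in\mathcal F(C,S)$ and $u_0\in S$. By Lemma 1, $\ell(x)=\langle x-u_0,F_0(u_0)\rangle$ satisfies (8) for some $\beta>0$. Let $z_k$, $h_k$ and $H_k$ be given by Lemma 4, and put
$$g_k=h_k+\frac1k+\Big(\frac{\|\nabla h_k\|}{\beta}+k\Big)\ell.$$
For $x\in C$, (8) gives
$$g_k(x)\ge h_k(P_S(x))+\frac1k+k\,\ell(x)>0.\tag{15}$$

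Suppose that $y_j\to y$ in $C$, $k_j\to\infty$ and $g_{k_j}(y_j)\le2$. Then (15) gives $d(y_j,S)\to0$ and $P_S(y_j)\in H_{k_j}$. Thus $P_S(y_j)\to y$, which contradicts the local finiteness of $\{H_k\}$. So Lemma 3 applies with $\gamma=1$. It yields $F\in\mathcal F(C,S)$ with
$$\|F(z_k)\|\le\big(h_k(z_k)+1/k\big)\|\nabla\ell\|\to0.$$

Choose $y_k\in C\setminus S$, with $P_S(y_k)=z_k$ if $A\subset P_S(C\setminus S)$. Put $x_k=z_k+s_k(y_k-z_k)$, where $s_k\in(0,1]$ is so small that $\|x_k-z_k\|$ and $\|F(x_k)-F(z_k)\|$ are at most $1/k$. Then $F(x_k)\to0$, and $x_k\notin S$ because $\ell(x_k)>0$. Condition (14) follows from (5), and the assertion about projections follows from (3). □

We can now say when weak sharpness is sufficient by itself.

**Theorem 2** *Let $S\ne C$ and let $\mathcal F(C,S)$ be nonempty. The following are equivalent:*

(i) *for every $F\in\mathcal F(C,S)$, every sequence in $C$ satisfying (14) terminates;*

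(ii) *$S$ is Motzkin decomposable.*

*Moreover, statement (i) restricted to bounded sequences holds if and only if every bounded subset of $S$ is homothetically compact in $S$.*

*Proof* The first equivalence follows from Theorem 1 with $A=S$, together with Lemma 5. For the second, a bounded sequence has bounded projections, so Theorem 1(a) gives sufficiency. If $A$ is bounded, so is the sequence $\{x_n\}$ in Theorem 1(b). This gives necessity. □

**Corollary 1** *Let $C$ be Motzkin decomposable, for example a closed convex cone or a finite intersection of closed half-spaces. Let $F$ be monotone and continuous, and let (4) hold. Then a sequence in $C$ terminates if and only if it satisfies (14).*

*Proof* We may assume that $S\ne C$. Write $C=K+D$, fix $u\in S$, and put $c=F(u)$. By Lemma 1, $S$ is the set of minimizers of $c$ on $C$. Hence $c\ge0$ on $D$, and $S=\operatorname{argmin}_Kc+(D\cap\ker c)$. Theorem 2 applies. □

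**Example 1** In Euclidean $\mathbf R^3$ let $C=\{(s,t,y):t\ge s^2,\ y\ge0\}$ and $S=C\cap\{y=0\}$. Put
$$\ell(s,t,y)=y,\qquad a(s,t,y)=t-s^2+\frac1{1+s^2}.$$
The second derivative of $1/(1+s^2)$ is at most $1/2$, so $a$ is concave. It is also positive on $C$. By Lemma 2, $F=a\nabla\ell-\ell\nabla a$ belongs to $\mathcal F(C,S)$. The points $x_n=(n,n^2,n^{-2})$ lie in $C\setminus S$, and yet $F(x_n)\to0$.

In infinite dimensions the failure also occurs on bounded sets. If $B$ is the unit ball of $\ell^2$, then $S=\{0\}\times B$ is the weakly sharp solution set of a constant mapping on $C=[0,1]\times B$, and $S$ is not Motzkin decomposable.

**Remark 1** Theorem 1(a) contains case (ii) of [14, Theorem 1], and case (iii) for monotone $F$. It does not require the projections to be bounded or to have a cluster point. Paramonotonicity and the uniform constant used in [2] are restrictions of a different kind, placed on $F$. They give $\operatorname{res}_F$ a positive lower bound on $C\setminus S$ for any $S$. Theorem 2 identifies the sets for which such restrictions are unnecessary.

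## 5 Applications

Let $F$ be monotone and continuous. Then $F+N_C$ is maximal monotone, and $J+r(F+N_C)$ is onto for each $r>0$ [17]. Given $x_1\in E$ and $\{r_n\}\subset(0,\infty)$, the proximal point algorithm [14, 19] defines $x_{n+1}$ as the unique point of $C$ with
$$v_{n+1}:=\frac{Jx_n-Jx_{n+1}}{r_n}\in F(x_{n+1})+N_C(x_{n+1}).\tag{16}$$
By uniqueness, the sequence is constant once it enters $S$.

The convergence argument in the next proof is of the Bregman–Fejér type; compare [3].

**Theorem 3** *Suppose that the norm of $E$ is Fréchet differentiable. Let $F\in\mathcal F(C,S)$, and let $\{x_n\}$ be generated by (16) with $\limsup_n r_n>0$. Then $\{x_n\}$ terminates if either of the following holds:*

(i) *$E$ has the Kadec–Klee property;*

(ii) *every bounded subset of $S$ is homothetically compact in $S$, as is the case when $S$ is Motzkin decomposable.*

*Proof* We may assume that $S\ne C$. From (2), (6) and (16),
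$$\phi(u,x_{n+1})+2r_n\alpha(u)\,d(x_{n+1},S)\le\phi(u,x_n)\qquad(u\in S).\tag{17}$$
Thus $\{x_n\}$ is bounded and $\sum_nr_nd(x_{n+1},S)<\infty$. Choose $r>0$ and increasing indices $n_k$ with $r_{n_k-1}\ge r$, and put $p_k=P_S(x_{n_k})$. Then $\|p_k-x_{n_k}\|\to0$, so $\epsilon_k:=\phi(p_k,x_{n_k})\to0$. Passing to a subsequence, we may assume that $p_k\rightharpoonup p$. By (17),
$$(\|p_k\|-\|x_m\|)^2\le\phi(p_k,x_m)\le\epsilon_k\qquad(m\ge n_k).\tag{18}$$
Hence $\|x_m\|$ and $\|p_k\|$ converge to a common limit $\mu$.

Let $y^*$ be a weak cluster point of $\{Jx_m\}$. Then (18) gives $\|p_k\|^2-2\langle p_k,y^*\rangle+\mu^2\le\epsilon_k$, and so $\langle p,y^*\rangle\ge\mu^2$. Since $\|p\|\le\mu$ and $\|y^*\|\le\mu$, we obtain $\|p\|=\mu$ and $y^*=Jp$. Therefore $Jx_m\rightharpoonup Jp$ and $\|Jx_m\|\to\|Jp\|$. The Kadec–Klee property of $E^*$ gives $Jx_m\to Jp$. By (5),
$$\operatorname{res}_F(x_{n_k})\le r^{-1}\|Jx_{n_k-1}-Jx_{n_k}\|\to0.$$

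We also have $x_m=J^*Jx_m\rightharpoonup p$. In case (i) it follows that $x_m\to p$, so $A=\{p_k:k\ge1\}$ is relatively compact. In case (ii) we use only that $A$ is bounded. In both cases Theorem 1(a) gives $x_{n_k}\in S$ for some $k$. □

**Remark 2** Theorem 3(i) applies in every uniformly convex and uniformly smooth space. Thus the hypothesis of paramonotonicity or strong convergence can be deleted from [14, Theorem 2]. In Hilbert spaces this was shown in [15].

The next result needs no Fréchet differentiability, and it allows the parameters to grow arbitrarily fast.

**Theorem 4** *Suppose that $E$ does not have the Kadec–Klee property, and let $\{r_n\}\subset(0,\infty)$ be arbitrary. Then there are bounded closed convex sets $\emptyset\ne S\subset C$, a mapping $F\in\mathcal F(C,S)$ and a point $x_1\in E$ such that the sequence (16) never enters $S$.*

*Proof* We construct the iterates first and then fit $C$ and $F$ to them.

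After rescaling, the hypothesis gives $p\in E$ and $u_j\rightharpoonup0$ with $\|u_j\|\ge2$ and $\|p+u_j\|\to\|p\|$. Then $\phi(p+u_j,p)\to0$. Put
$$X(y)=J^*(Jp+y)-p\quad(y\in E^*),\qquad M=\max\{2\|p\|+1,\ \sup_j\|u_j\|\}.$$
We have $\|X(y)\|\le M$ for $\|y\|\le1$, and $X(y)\rightharpoonup0$ as $\|y\|\to0$. Identity (2) gives
$$\langle X(y)-e,y\rangle\ge-\tfrac12\phi(p+e,p)\qquad(e\in E,\ y\in E^*).\tag{19}$$

Fix a unit vector $f$, and put $f^*=Jf$, $\epsilon=1/(16M)$ and $\gamma=\epsilon/(200M)$. Let $0<\lambda\le\gamma/2$. Below, $O(\lambda)$ denotes a quantity whose absolute value is at most $\lambda$ times a constant depending only on $M$. We take $\lambda$ sufficiently small in terms of $M$.

*Step 1: the iterates.* Start with $\eta_1=\lambda$ and $\tau_0=1$. At stage $n\ge1$, the numbers $\eta_n,\tau_{n-1}$ and the functionals $e_m^*$ with $m<n$ are known. Put $\delta_n=\lambda\eta_n$. Choose $0<\sigma_n\le\lambda\min\{\tau_{n-1},r_n\}$ so small that $\|y\|\le2\sigma_n$ implies
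$$|\langle X(y),f^*\rangle|\le\lambda\delta_n,\qquad|\langle X(y),e_m^*\rangle|\le\lambda\eta_n\quad(m<n).\tag{20}$$
Put $\tau_n=\delta_n\sigma_n$ and $\eta_{n+1}=\tau_n/r_n$. Choose $e_n$ among the $u_j$ so that
$$|\langle e_n,f^*\rangle|\le\lambda\delta_n,\qquad\phi(p+e_n,p)\le\lambda\tau_n.\tag{21}$$
Finally, put $e_n^*=(Je_n-\langle f,Je_n\rangle f^*)/\|e_n\|$. Then
$$\|e_n^*\|\le2,\qquad\langle f,e_n^*\rangle=0,\qquad\langle e_n,e_n^*\rangle\ge1.$$
This completes the recursion. Note that $\eta_{n+1}\le\lambda\eta_n$ and $\sigma_{n+1}\le\lambda\sigma_n$.

Now define
$$y_n=\sigma_nf^*+\tau_n(e_n^*+\epsilon e_{n+1}^*),\qquad\xi_n=X(y_n),\qquad x_n=p+\xi_n.$$
Then $Jx_n=Jp+y_n$ and $\|y_n\|\le2\sigma_n\le1$. So (20) applies to $\xi_n$, and we have $\|\xi_n\|\le M$ and $\xi_n\rightharpoonup0$.

Put $\beta_n=\langle\xi_n,e_n^*\rangle$. Apply (19) with $y=y_n$ and $e=e_n$, and divide by $\tau_n$. Using (20) and (21), we get
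$$2M\ge\beta_n\ge1-2\lambda-4M\epsilon-\tfrac12\lambda\ge\tfrac12.\tag{22}$$

*Step 2: the sets.* Put
$$c=f^*+\sum_{m\ge1}\eta_me_m^*,\qquad\ell(x)=\langle x-p,c\rangle,\qquad t_n=\ell(x_n).$$
Then $\langle f,c\rangle=1$. In the expansion of $t_n=\langle\xi_n,c\rangle$, estimate the term with $f^*$ and the terms with $m<n$ by (20). The terms with $m>n$ contribute at most $4M\lambda\eta_n$ in absolute value. Hence
$$t_n=\eta_n(\beta_n+O(\lambda)),\qquad \eta_n/3\le t_n\le3M\eta_n\le1.\tag{23}$$
Define
$$z_n=x_n-t_nf,\qquad S=\operatorname{cl}\operatorname{conv}\{z_n:n\ge2\},\qquad C=S+[0,1]f.$$
For $z\in S$ we have $\ell(z+tf)=t$. Thus (8) holds with $\beta=1$, and $x_n\in C\setminus S$ for $n\ge2$. Also $\|z_n-p\|\le M+1$, so $\operatorname{diam}S\le3M$. Since $\langle z_n-p,e_n^*\rangle=\beta_n$,
$$z_n\rightharpoonup p,\qquad\|z_n-p\|\ge\tfrac14.\tag{24}$$

*Step 3: the affine functions.* For $n\ge2$ put
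$$q_n=\frac{y_{n-1}-y_n}{\tau_{n-1}}=\frac{f^*}{\delta_{n-1}}+e_{n-1}^*+\epsilon e_n^*-\frac{y_n}{\tau_{n-1}},\qquad v_n=\eta_nq_n=\frac{Jx_{n-1}-Jx_n}{r_{n-1}},$$
and
$$g_n(x)=t_n^{-1}\langle x_n-x+\ell(x)f,\ v_n\rangle.$$
The function $g_n$ is constant along lines parallel to $f$, and
$$g_n(z_n)=g_n(x_n)=\langle f,v_n\rangle=\frac{\sigma_{n-1}-\sigma_n}{r_{n-1}}\in(0,\lambda].\tag{25}$$
We claim that
$$g_n(z_m)\ge\epsilon/2\qquad(m\ge2,\ m\ne n).\tag{26}$$

For $m\ge n$, (20) and $\|y_n\|\le2\lambda\tau_{n-1}$ give $\langle\xi_m,q_n\rangle=\epsilon\langle\xi_m,e_n^*\rangle+O(\lambda)$. This equals $\epsilon\beta_n+O(\lambda)$ for $m=n$, and it is $O(\lambda)$ for $m>n$. Since $\langle f,q_n\rangle>0$, we obtain $\langle z_m-p,q_n\rangle\le O(\lambda)$ for $m>n$.

For $2\le m<n$, (20) and (23) give $\langle z_m-p,f^*\rangle\le-\eta_m/4$. Moreover, $\delta_{n-1}\le\lambda\eta_m$ and $\|q_n-f^*/\delta_{n-1}\|\le5$. Hence
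$$\langle z_m-p,q_n\rangle\le-\frac1{4\lambda}+5(M+1)\le0.$$
In both cases, (22) and (23) yield
$$g_n(z_m)=\frac{\eta_n}{t_n}\big(\langle\xi_n,q_n\rangle-\langle z_m-p,q_n\rangle\big)\ge\frac{\epsilon\beta_n+O(\lambda)}{\beta_n+O(\lambda)}\ge\frac\epsilon2.$$
This proves (26).

*Step 4: the mapping.* By (25) and (26), $g_n\ge g_n(z_n)>0$ on $C$. Let $z$ be a finite convex combination of the $z_m$, $m\ge2$, in which $z_n$ has weight $\omega$. Then $g_n(z)\ge(1-\omega)\epsilon/2$ and $\|z-z_n\|\le3M(1-\omega)$. By continuity,
$$g_n(z)\ge\frac{\epsilon}{6M}\|z-z_n\|\qquad(z\in S).\tag{27}$$

Suppose that the sets $\{x\in C:g_n(x)\le2\gamma\}$ are not locally finite. Applying the continuous map $x\mapsto x-\ell(x)f$, we obtain $w_j\to w$ in $S$ and $n_j\to\infty$ with $g_{n_j}(w_j)\le2\gamma$. By (27), $\limsup_j\|z_{n_j}-w\|\le3/50$. Weak lower semicontinuity of the norm gives $\|p-w\|\le3/50$. Therefore $\limsup_j\|z_{n_j}-p\|\le3/25$, contrary to (24).

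We may thus apply Lemma 3 to $g_0\equiv\gamma$ and $g_2,g_3,\dots$, obtaining $F\in\mathcal F(C,S)$. By (25), (26) and $2\lambda\le\gamma\le\epsilon/2$, part (b) of that lemma applies at $x_n$ with $k=n$. Since $t_n\nabla g_n=\langle f,v_n\rangle c-v_n$, it gives
$$F(x_n)=\langle f,v_n\rangle c-t_n\nabla g_n=v_n\qquad(n\ge2).$$
Hence $\{x_n\}$ is the sequence (16) starting from $x_1$. It lies outside $S$ for $n\ge2$. Also $x_1\notin S$, since otherwise the sequence would be constant. □

Theorems 3 and 4 combine into the following characterization.

**Corollary 2** *Let $E$ be strictly convex and reflexive with a Fréchet differentiable norm, and let $\limsup_nr_n>0$. The algorithm (16) terminates from every starting point, for every monotone continuous problem with a nonempty weakly sharp solution set, if and only if $E$ has the Kadec–Klee property.*

**Remark 3** Both alternatives occur among renormings of $\ell^2$. Let $B$ be its unit ball and $\{b_k\}$ its standard basis. Let $\nu$ be the norm with unit ball $B+(B\cap b_1^\perp)$. Its dual norm is the sum of the Hilbert norm and a continuous seminorm, hence uniformly convex. So $\nu$ is Fréchet differentiable. The norm given by
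$$|x|^2=\nu(x)^2+\sum_k2^{-k}\langle x,b_k\rangle^2$$
is then strictly convex and Fréchet differentiable. It lacks the Kadec–Klee property, because $b_1+b_k\rightharpoonup b_1$ and $|b_1+b_k|\to|b_1|$.
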